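# On the virtual control regularization of Neumann control problems with an active region: exact order and selected multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear elliptic Neumann control problem in a planar domain with interior state constraints is regularized by a virtual control. The state constraint is assumed to be active on a smooth region $K$, so that the Lagrange multiplier is not unique, and at a nonempty finite set of isolated points. Under strict complementarity and nondegeneracy conditions, with inactive control bounds and a virtual source that is not too large, the regularization error is determined up to constants. For one quadratic touching point, its order in the effective regularization parameter is $1/(1+\omega)$, where $\omega$ is the harmonic measure of $K$ at that point. Outside $K$, the local convergence order of the state is a harmonic function of the position. Moreover, the regularized constraint becomes inactive on $K$ except in a thin boundary layer. The regularized multipliers converge to the unique multiplier without mass in the interior of $K$, even if a multiplier with a smooth density on $K$ exists.

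**Keywords:** optimal control, state constraints, boundary control, virtual control, Moreau–Yosida regularization, harmonic measure, balayage.

## 1. Problem formulation

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^{1,1}$ boundary $\Gamma$, and let $\Omega'\subset\subset\Omega$ be a subdomain. For $y_d\in L^2(\Omega)$, $y_c\in C(\overline{\Omega'})$ and real numbers $\nu>0$, $u_a<u_b$, we consider

$$
(\mathrm P)\quad\left\{\begin{array}{l}
\min\ J(y,u):=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\nu2\|u\|^2_{L^2(\Gamma)},\\[3pt]
-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\[3pt]
u_a\le u\le u_b\ \text{ a.e. on }\Gamma,\qquad y\ge y_c\ \text{ in }\Omega'.
\end{array}\right.
$$

Krumbiegel and Rösch (2008) regularize this problem by a virtual control $v\in L^2(\Omega)$:

$$
(\mathrm P_\varepsilon)\quad\left\{\begin{array}{l}
\min\ J(y,u)+\frac{\psi(\varepsilon)}2\|v\|^2_{L^2(\Omega)},\\[3pt]
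-\Delta y+y=\phi(\varepsilon)v\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma,\\[3pt]
u_a\le u\le u_b\ \text{ a.e. on }\Gamma,\qquad y\ge y_c-\xi(\varepsilon)v\ \text{ a.e. in }\Omega'.
\end{array}\right.
$$

Here $\psi,\xi>0$ and $\phi\ge0$. The solutions are denoted by $(\bar u,\bar y)$ and $(\bar u_\varepsilon,\bar v_\varepsilon,\bar y_\varepsilon)$. The substitution $z=\sqrt\psi\,v$ shows that only the quotients

$$
\rho:=\frac{\xi(\varepsilon)}{\sqrt{\psi(\varepsilon)}},\qquad \sigma:=\frac{\phi(\varepsilon)}{\sqrt{\psi(\varepsilon)}}\tag{1}
$$

matter. Both are assumed to tend to zero with $\varepsilon$. The choice $\phi\equiv0$ gives the Moreau–Yosida regularization with penalty parameter $\rho^{-2}$, see Hintermüller and Kunisch (2006).

One of the reasons Krumbiegel and Rösch give for regularizing is that the dual variables of (P) are not unique when the state constraint is active on an open set. Their test example is of this type. We ask what the regularization does in this situation: which multiplier does it select, and how fast does it converge?

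The known estimates do not decide these questions. Krumbiegel and Rösch (2008) bound the control error by $C(\rho+\sigma)^{\alpha/(\alpha+2)}$ for $y_c\in C^{0,\alpha}$, and they observe better rates numerically. The discretized problem is studied in Krumbiegel, Meyer and Rösch (2010). For the Moreau–Yosida regularization we refer to Hintermüller and Hinze (2009) and to Hintermüller, Schiela and Wollner (2014). The latter authors allow smoothness indices up to $\alpha=2$, which gives the order $1/2$ in $\rho$. They estimate the control error by the square root of the constraint violation, and their experiments indicate that the bound for the violation is attained at isolated active points.

We treat active sets that consist of a region $K$ and isolated touching points. For $\phi\equiv0$ and quadratic contact, either part alone gives at least order one, up to logarithms (Remark 1). Together they behave differently. Let $\omega$ be the harmonic measure of $K$ relative to $\Omega$. Under Assumptions 1 and 2 below, for one quadratic touching point $x_1$ and $\phi\le C\xi$, we prove the two-sided estimate

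$$
\|\bar u-\bar u_\varepsilon\|_{L^2(\Gamma)}\asymp\rho^{\frac1{1+\omega(x_1)}}\,|\ln\rho|^{\frac{1-\omega(x_1)}{1+\omega(x_1)}}.\tag{2}
$$

Under the same conditions, the state converges near $x\in\Omega$ with the order $(1+\omega(x))/(1+\omega(x_1))$. Furthermore, the touching point pushes the regularized multiplier out of the interior of $K$, however far from $K$ the point lies and however small its mass is. The limit is the balayage of the original multipliers onto $\partial K$.

The exponent in (2) has a simple explanation. The regularized state drops by about $\rho$ at $x_1$. A control error of size $E$ costs $E^2$ in the objective, whereas raising the state on $K$ has a linear cost. Hence the state error on $K$ is about $E^2$. Analytic continuation from $K$ to $x_1$ then suggests $\rho\approx(E^2)^{\omega(x_1)}E^{1-\omega(x_1)}$.

Harmonic measure is a classical stability exponent for continuation problems, see Alessandrini, Rondi, Rosset and Vessella (2009), Trefethen (2020), and Chen, Cheng, Lu and Yamamoto (2023). We are not aware of an earlier appearance in the regularization of a well-posed state constrained problem, nor of the selection effect described above.

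Section 2 contains the assumptions and describes the multipliers. The exact error and the limit of the dual variables are derived in Section 3. An example with smooth data is given in Section 4.

## 2. Optimality conditions and structure of the active set

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, with a subscript $\Gamma$ for $L^2(\Gamma)$. The letters $c,C$ denote generic positive constants independent of $\varepsilon$, and $A\asymp B$ means $cB\le A\le CB$. Throughout, $\varepsilon$ is sufficiently small. We identify $\mathbb R^2$ with $\mathbb C$.

The solution of $-\Delta y+y=f$, $\partial_ny=u$ is written as $y=S_1u+S_2f$. Interior regularity gives $\|S_1u\|_{C^2(\overline{\Omega'})}\le C\|u\|_\Gamma$. The operator $S_2$ is self-adjoint and order preserving, and it maps $L^p(\Omega)$ compactly into $C(\overline\Omega)$ for $p>1$, see Grisvard (1985). By transposition, it maps measures boundedly into $L^2(\Omega)$ and turns weak-$*$ convergence into strong convergence. We will often use the positive state

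$$
y_0(x):=\cosh(\operatorname{Re}x)\ge1,\qquad y_0=S_1u_0,\qquad u_0:=\partial_ny_0\in L^\infty(\Gamma).
$$

Set $g:=\bar y-y_c$. When the control bounds are inactive, a *multiplier* of (P) is a nonnegative measure $\mu$ on $\{x\in\overline{\Omega'}:g(x)=0\}$ with

$$
(\bar y-y_d,S_1w)+\nu(\bar u,w)_\Gamma=\int S_1w\,d\mu\qquad\forall w\in L^2(\Gamma),\tag{3}
$$

see Casas (1993). Its adjoint state is $p=S_2(\bar y-y_d-\mu)$, and (3) means $p|_\Gamma=-\nu\bar u$.

For $(\mathrm P_\varepsilon)$ there is a multiplier $\mu_\varepsilon\in L^2(\Omega')$, extended by zero, such that

$$
p_\varepsilon=S_2(\bar y_\varepsilon-y_d-\mu_\varepsilon),\qquad \xi\bar v_\varepsilon=\rho^2\mu_\varepsilon-\rho\sigma p_\varepsilon,\tag{4}
$$

$$
(\bar y_\varepsilon-y_d-\mu_\varepsilon,S_1(u-\bar u_\varepsilon))+\nu(\bar u_\varepsilon,u-\bar u_\varepsilon)_\Gamma\ge0\quad\text{whenever }u_a\le u\le u_b,\tag{5}
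$$

$$
\mu_\varepsilon\ge0,\qquad \mu_\varepsilon\,(\bar y_\varepsilon-y_c+\xi\bar v_\varepsilon)=0\quad\text{a.e. in }\Omega'.\tag{6}
$$

This is the system (7)–(10) of Krumbiegel and Rösch (2008). It also holds for $\phi=0$, since $\rho I+\sigma S_2$ is always invertible on $L^2(\Omega)$.

The following two assumptions are in force from now on.

**Assumption 1.** Problem (P) is feasible, and:

(i) There is $\tau>0$ with $u_a+\tau\le\bar u\le u_b-\tau$ a.e. on $\Gamma$.

(ii) The zero set of $g$ in $\overline{\Omega'}$ is $K\cup\{x_1,\dots,x_N\}\subset\Omega'$. Here $K=K_1\cup\dots\cup K_M$ is a union of disjoint closed Jordan domains with $C^\infty$ boundaries, the $x_j\notin K$ are distinct, and $M,N\ge1$.

(iii) Some multiplier $\mu$ satisfies $\mu(\operatorname{int}K_i)>0$ for all $i$ and $m_j:=\mu(\{x_j\})>0$ for all $j$.

We fix this $\mu$. No regularity is required of it. Note that (ii) forces $y_c$ to solve the state equation in $K$.

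Let $d(x):=\operatorname{dist}(x,\partial K)$. The harmonic measure $\omega\in C^{0,1}(\overline\Omega)$ is defined by

$$
\omega=1\ \text{ on }K,\qquad\Delta\omega=0\ \text{ in }\Omega\setminus K,\qquad\omega=0\ \text{ on }\Gamma.
$$

Since $\Omega\setminus K$ is connected, $\omega_j:=\omega(x_j)$ lies in $(0,1)$.

**Assumption 2.** There are disjoint closed discs $B_j\subset\Omega'\setminus K$, with centres $x_j$ and radii at most one, and exponents $\alpha_j\in(0,2]$ with the following properties.

(i) For some $c_0>0$ and all $x$ with $x_j+x\in B_j$,

$$
c_0|x|^{\alpha_j}\le g(x_j+x)\le C|x|^{\alpha_j},\qquad|g(x_j+x)-g(x_j-x)|\le C|x|^{2\alpha_j-1}.\tag{7}
$$

(ii) $g\ge c\exp(-C/d)$ on $\Omega'\setminus(K\cup B_1\cup\dots\cup B_N)$.

(iii) $\nabla\omega(x_j)\ne0$ for all $j$.

For $\alpha_j\le1$, the second condition in (7) follows from the first. Both hold with $\alpha_j=2$ if $g$ is $C^3$ near $x_j$ with positive definite Hessian at $x_j$. We then call $x_j$ a *quadratic* touching point. Condition (ii) admits $C^\infty$ bounds $y_c$. Condition (iii) excludes finitely many positions, and none if $\Omega$ is simply connected and $M=1$.

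Let $P(x,x')$ be the Poisson kernel of $-\Delta+1$ in $K_i$. Comparison with the Laplacian, Hopf's lemma and Harnack's inequality give the standard bounds

$$
c\,d(x)\le P(x,x')\le\frac{C\,d(x)}{|x-x'|^2},\qquad|\nabla_xP(x,x')|\le\frac C{|x-x'|^2}\tag{8}
$$

for $x\in\operatorname{int}K_i$ and $x'\in\partial K_i$. The *balayage* of $\mu$ is the measure

$$
\hat\mu:=\mu|_{\partial K\cup\{x_1,\dots,x_N\}}+\sum_{i=1}^M\Big(\int_{\operatorname{int}K_i}P(x,\cdot)\,d\mu(x)\Big)\,ds|_{\partial K_i}.\tag{9}
$$

**Lemma 1.** *The measure $\hat\mu$ is the only multiplier without mass in $\operatorname{int}K$. Its adjoint state $\hat p$ is the pointwise largest of all adjoint states.*

*Proof.* By the Poisson formula, $\hat\mu$ satisfies (3). Let $\mu_0$ be the difference of two multipliers without mass in $\operatorname{int}K$. Then $p=S_2\mu_0\in L^2(\Omega)$ has zero Cauchy data on $\Gamma$. By unique continuation, $p=0$ a.e. in $\Omega\setminus K$. Hence

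$$
\int\varphi\,d\mu_0=\int_Kp\,(-\Delta\varphi+\varphi)\,dx\qquad\forall\varphi\in C_c^\infty(\Omega).
$$

We can choose $\varphi$ to solve the state equation in $K$, with arbitrary smooth values on $\partial K$ and arbitrary values at the $x_j$. Thus $\mu_0=0$.

In particular, every multiplier $\mu'$ has the balayage $\hat\mu$. For $0\le f\in L^2(\Omega)$, the function $S_2f$ is a supersolution, so $\int S_2f\,d\hat\mu\le\int S_2f\,d\mu'$. This means $S_2\hat\mu\le S_2\mu'$. ∎

## 3. Exact regularization error

### 3.1. Auxiliary results for the state equation

We use the Wirtinger derivatives $\partial,\bar\partial$ and denote complex conjugation by a star. The first lemma is classical, see Vekua (1962). We recall the proof because the uniformity of the constants is essential. Fix an open disc $U\supset\overline\Omega$.

**Lemma 2.** *The following holds with constants depending only on $U$.*

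*(a) If $W\in C^1(\Omega)$ and $|\bar\partial W|\le|W|$, then $|W|\asymp|F|$ for a holomorphic function $F$ on $\Omega$. If $W$ is continuous on $\overline\Omega$, so is $F$.*

*(b) Let $q$ be measurable with $|q|\le1$ and $q=0$ outside $U$. For $x_0\in\Omega$ and $|b|=1$ there is a solution of $\bar\partial R=qR^*$ in $\mathbb C$ with $R(x_0)=b$ and $\|R\|_{C^{0,1/2}(\mathbb C)}\le C$.*

*Proof.* Let $T$ be the convolution with $1/(\pi x)$. For bounded $q$ vanishing outside $U$, we have $\bar\partial Tq=q$, $\|Tq\|_{C^{0,1/2}}\le C\|q\|_{L^\infty}$ and $Tq(\infty)=0$. For (a), take $F=W\exp(-T(\bar\partial W/W))$, where the quotient is set to zero outside $\Omega\cap\{W\ne0\}$.

For (b), consider the real-linear Fredholm equation $R-T(qR^*)=a$ with $a\in\mathbb C$. By the same factorization and Liouville's theorem, every continuous solution satisfies $|R|\asymp|a|$. So the equation is uniquely solvable, and the real-linear map $a\mapsto R(x_0)$ is bijective with a uniformly bounded inverse. ∎

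The next result is a version of the two-constants theorem. The use of Lemma 2(a) for quantitative unique continuation is well known, see e.g. Kenig, Silvestre and Wang (2015). We also need the exact power of the frequency $k$. In Lemmas 3–5, the constants do not depend on $k$ or $w$.

**Lemma 3.** *Let $h=S_1w$ with $w\in L^2(\Gamma)$, and let $k$ be sufficiently large. Denote by $A_{\max}$ and $A_{\min}$ the largest and the smallest of the numbers*

$$
A_0:=\|w\|_\Gamma,\qquad A_i:=ke^k\|h\|_{L^1(\partial K_i)},\quad i=1,\dots,M.
$$

*Then, for every compact $Q\subset\Omega$ and a fixed $\vartheta\in(0,1)$,*

$$
|h|+|\nabla h|\le C_Q\,kA_{\max}\,e^{-k\omega}\quad\text{on }Q,\tag{10}
$$

$$
|h(x_j)|\le Ck^{-1}A_{\min}^{\vartheta}A_{\max}^{1-\vartheta}\,e^{-k\omega_j},\qquad j=1,\dots,N.\tag{11}
$$

*Proof.* By density we may assume that $w$ is Lipschitz continuous. Then $h\in W^{2,p}(\Omega)\subset C^1(\overline\Omega)$ for $p>2$, and the Rellich identity gives $\|h\|_\Gamma+\|\nabla h\|_\Gamma\le C\|w\|_\Gamma$. The functions

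$$
W_\pm:=\partial h\pm\tfrac12h\quad\text{satisfy}\quad\bar\partial W_\pm=\pm\tfrac12W_\pm^*,\qquad|W_+|+|W_-|\asymp|h|+|\nabla h|.\tag{12}
$$

Let $F$ be the holomorphic function assigned to either of them by Lemma 2(a).

Set $\Omega_k:=\Omega\setminus\{x\in K:d(x)\ge1/k\}$. Its boundary consists of $\Sigma_0:=\Gamma$ and curves $\Sigma_i\subset K_i$. Let $\vartheta_i(x)$ be the harmonic measure of $\Sigma_i$ in $\Omega_k$.

The domains $\Omega_k$ satisfy an exterior disc condition uniformly in $k$. Comparison with the exterior of such a disc shows that the harmonic measure at $x$ has density at most $C/\operatorname{dist}(x,\partial\Omega_k)$. It also shows that $1-\vartheta_i\le C/k$ on $K_i\cap\Omega_k$. By the maximum principle, $\omega':=1-\vartheta_0$ satisfies $|\omega'-\omega|\le C/k$. Likewise, in $\Omega\setminus K$ each $\vartheta_i$ differs by at most $C/k$ from the corresponding harmonic measure of that domain. In particular, all $\vartheta_i$ are at least some fixed $\vartheta>0$ on the discs $B_j$.

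The function $V:=|F|e^{k\omega'}$ has a subharmonic logarithm in $\Omega_k$. For $i\ge1$ and $x'\in\partial K_i$ we have $\int_{\Sigma_i}|x-x'|^{-2}ds(x)\le Ck$, so (8) yields

$$
\int_{\Sigma_i}(|h|+|\nabla h|)\,ds\le Ck\|h\|_{L^1(\partial K_i)}.
$$

Hence $\int_{\Sigma_i}V\,ds\le CA_i$ for $i=0,\dots,M$. We bound $\ln V(x)$ by its Poisson integral and apply Jensen's inequality on each $\Sigma_i$:

$$
\ln V(x)\le\sum_{i=0}^M\vartheta_i(x)\ln\frac{CA_i}{\vartheta_i(x)\operatorname{dist}(x,\partial\Omega_k)}.
$$

Because $\sum_i\vartheta_i=1$, we arrive at

$$
|h(x)|+|\nabla h(x)|\le\frac{C\,e^{-k\omega(x)}}{\operatorname{dist}(x,\partial\Omega_k)}\prod_{i=0}^MA_i^{\vartheta_i(x)},\qquad x\in\Omega_k.\tag{13}
$$

This proves (10), except at points of $K$ with $d\ge1/(2k)$. There (8) gives directly $|h|+|\nabla h|\le Ck^2\|h\|_{L^1(\partial K)}\le CkA_{\max}e^{-k}$.

On $B_j$, the right-hand side of (13) is at most $CAe^{-k\omega}$ with $A:=A_{\min}^\vartheta A_{\max}^{1-\vartheta}$. By Assumption 2(iii), there is a fixed segment $x(t)=x_j+t\nabla\omega(x_j)$, $0\le t\le t_1$, in $B_j$ on which $\omega(x(t))\ge\omega_j+ct$. Therefore

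$$
|h(x_j)|\le|h(x(t_1))|+C\int_0^{t_1}|\nabla h(x(t))|\,dt\le CAe^{-k\omega_j}\big(e^{-ckt_1}+k^{-1}\big),
$$

which implies (11). ∎

Next, we construct states that show this estimate to be sharp. This is a Runge approximation result with an exact exponent; compare Rüland and Salo (2019) for general bounds. The ingredients are known. Blaschke products are used for such extremal problems in Fisher and Micchelli (1980), the discretization of potentials by barycentres is found in Totik (1994), and the first order system for $-\Delta+1$ appears in Duffin (1971).

**Lemma 4.** *For sufficiently large $k$ and each $j$, there is a state $h_j=S_1w_j$ with $h_j(x_j)=1$, $h_j(x_i)=0$ for $i\ne j$, and*

$$
|h_j|\le Ce^{k(\omega_j-\omega)}\ \text{ in }\Omega,\qquad\|w_j\|_{L^\infty(\Gamma)}\le Cke^{k\omega_j}.\tag{14}
$$

*Proof.* Let $G(x,x')$ be the Dirichlet Green function of the Laplacian in $\Omega$, with singularity $-\ln|x-x'|$. Then $\omega=\int G(\cdot,x')\,d\lambda(x')$, where $d\lambda=(2\pi)^{-1}|\nabla\omega|\,ds$ on $\partial K$ and the gradient is taken from outside. This density is bounded, and it is bounded away from zero by Hopf's lemma.

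On each $\partial K_i$, multiply $k\lambda$ by a factor in $[1,1+C/k]$ so that its mass becomes an integer. The resulting measure $\lambda_k$ has a Green potential between $k\omega$ and $k\omega+C$. We cut $\partial K$ into arcs $I_l$ with $\lambda_k(I_l)=1$, whose lengths are comparable to $1/k$. Set

$$
a_l:=\int_{I_l}x'\,d\lambda_k(x'),\qquad\Psi:=\sum_lG(\cdot,a_l),\qquad\beta_l(x):=\int_{I_l}G(x,x')\,d\lambda_k(x')-G(x,a_l).
$$

For $x'$ near $\partial K$, the regular part of $G$ and its $x'$-derivatives are bounded uniformly in $x\in\Omega$, by the maximum principle. Fix a large constant $C_1$.

If $|x-a_l|\ge C_1/k$, we expand $G(x,\cdot)$ at $a_l$. The linear term integrates to zero, so $|\beta_l(x)|\le C(k|x-a_l|)^{-2}$. If $|x-a_l|<C_1/k$, then

$$
\beta_l(x)\le C+Ck\int_{I_l}\ln^+\frac{C_1}{k|x-x'|}\,ds(x')\le C.
$$

A disc of radius $r\ge1/k$ contains at most $Ckr$ of the points $a_l$. Summation over dyadic annuli therefore gives $\sum_l\beta_l\le C$ in $\Omega$ and $\sum_l|\beta_l(x_j)|\le C$. Hence

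$$
\Psi\ge k\omega-C\ \text{ in }\Omega,\qquad\Psi(x_j)\le k\omega_j+C.\tag{15}
$$

Since $\Psi$ has at most $Ck$ terms, $|\nabla\Psi|\le Ck$ in a fixed collar of $\Gamma$.

Choose a point $b_m$ in each bounded component of $\mathbb C\setminus\overline\Omega$, if there are any. For suitable $\gamma_m\in[0,1)$, the harmonic conjugate of $-\Psi+\sum_m\gamma_m\ln|x-b_m|$ has all its periods in $2\pi\mathbb Z$. So there is a holomorphic function $H\in C^1(\overline\Omega)$ with

$$
|H(x)|=e^{-\Psi(x)}\prod_m|x-b_m|^{\gamma_m}\prod_{i\ne j}|x-x_i|,
$$

and $|H'|\le Ck|H|$ in the collar.

We extend $q:=H^*/(2H)$ to $\mathbb C$ by reflection and cut-off, such that $|q|\le1$, $q=0$ outside $U$, and $|\nabla q|\le Ck$ in a fixed two-sided neighbourhood of $\Gamma$. Take $R$ from Lemma 2(b) with $|R(x_j)|=1$ and $H(x_j)R(x_j)>0$. Near $\Gamma$, the $C^{0,1/2}$-norm of $qR^*$ is at most $Ck$. By the interior Schauder estimate for $\bar\partial$, the function $R$ is $C^1$ near $\Gamma$ with $|\nabla R|\le Ck$.

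The product $f:=HR$ satisfies $\bar\partial f=\frac12f^*$. Hence $\Delta f=2\partial(f^*)=f$ in $\Omega$. Moreover, $f\in C^1(\overline\Omega)$ and $|\nabla f|\le Ck$ on $\Gamma$. By (15), we have $|f|\le Ce^{-k\omega}$ and $f(x_j)\ge ce^{-k\omega_j}$. Thus $h_j:=\operatorname{Re}f/f(x_j)$ has the required properties. ∎

The last auxiliary result shows that raising the state on $K$ has a linear cost. From now on, $L:=|\ln\rho|$.

**Lemma 5.** *Let $h=S_1w$ satisfy $h\ge-\theta_0-f$ a.e. on $K$, with a constant $\theta_0\ge0$ and $f\in L^2(K)$. Set $\theta:=\max_K(-h)_+$ and $\eta:=\|h\|_{L^1(\partial K)}$. Then, for a fixed $t_0>0$ and all $t\in(0,t_0]$,*

$$
h(x)\ge c\,d(x)\|h\|_{L^1(\partial K_i)}-C\theta\qquad\text{for }x\in K_i,\tag{16}
$$

$$
\theta\le\theta_0+Ct^{-1}\|f\|_{L^2(K)}+Ct\,(L^2\eta+\rho L\|w\|_\Gamma),\tag{17}
$$

$$
c\,\eta\le\int_Kh\,d\mu+C\big(\theta_0+L^2\|f\|_{L^2(K)}+\rho\|w\|_\Gamma\big).\tag{18}
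$$

*Proof.* The solution $h+\theta y_0$ is nonnegative on $K$. The Poisson formula and the lower bound in (8) give (16).

Estimate (10) with $k=L$ yields $\|\nabla h\|_{L^\infty(K)}\le C(L^2\eta+\rho L\|w\|_\Gamma)$. If $\theta>0$, choose $x\in K$ with $h(x)=-\theta$. The part of $K$ within distance $t$ of $x$ has area at least $ct^2$. Almost everywhere on it,

$$
\theta-Ct\|\nabla h\|_{L^\infty(K)}\le-h\le\theta_0+f.
$$

Averaging over this set gives (17).

Finally, we integrate (16) with respect to $\mu$. By Assumption 1(iii), $c\eta\le\int_Kh\,d\mu+C\theta$. We insert (17) with $t=c_1L^{-2}$. For small fixed $c_1$, the term containing $\eta$ is absorbed, and (18) follows. ∎

### 3.2. Feasibility and error estimates

The size of the error will be

$$
E:=\max_{1\le j\le N}\Big(\rho^{\frac{2\alpha_j}{\alpha_j+2}}L^{1-\omega_j}\Big)^{\frac1{1+\omega_j}},\qquad\text{with order}\qquad\kappa:=\min_{1\le j\le N}\frac{2\alpha_j}{(\alpha_j+2)(1+\omega_j)}.\tag{19}
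$$

We have $0<\kappa<1$ and $\rho^\kappa\le E\le\rho^\kappa L$. In particular, $\rho L^m=o(E)$ for every $m$. An index $j$ attaining the maximum in (19) is called *dominant*. We fix the frequency $k$ by

$$
e^{-k}=EL,\qquad\text{so that }k\asymp L.
$$

First, we spread the point masses of $\mu$. Define $\delta_j>0$, $\chi_j$ and $\chi$ by

$$
\chi_j:=\rho^{-2}(\delta_j-g)_+\mathbf 1_{B_j},\qquad\int\chi_j\,dx=m_j,\qquad\chi:=\sum_j\chi_j.\tag{20}
$$

Let $D_j\subset B_j$ be the disc about $x_j$ with radius $r_j:=(2\delta_j/c_0)^{1/\alpha_j}$. It contains the support of $\chi_j$. By (7), $\int_{B_j}(\delta-g)_+dx\asymp\delta^{1+2/\alpha_j}$ for small $\delta$. Therefore

$$
\delta_j\asymp\rho^{\frac{2\alpha_j}{\alpha_j+2}},\qquad\delta_jr_j^2\asymp\rho^2,\qquad r_j^2\le C\delta_j,\qquad\rho^2\|\chi_j\|^2\le m_j\delta_j.\tag{21}
$$

The definitions of $E$ and $k$ now give

$$
\delta_j\le C\,\frac EL\,e^{-k\omega_j}\ \text{ for all }j,\qquad\delta_j\asymp\frac EL\,e^{-k\omega_j}\ \text{ for dominant }j.\tag{22}
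$$

We describe the controls $(u,v)$ of $(\mathrm P_\varepsilon)$ by new variables $(w,\zeta)$ and use the abbreviations

$$
u=\bar u+w,\quad\sqrt\psi\,v=z=\rho\chi+\zeta,\quad h=S_1w,\quad y-\bar y=h+\sigma S_2z,\quad s=g+h+\sigma S_2z+\rho z.
$$

The mixed constraint reads $s\ge0$ a.e. in $\Omega'$.

**Lemma 6.** *For all $(w,\zeta)\in L^2(\Gamma)\times L^2(\Omega)$ we have*

$$
|m_jh(x_j)-(\chi_j,h)|\le C\delta_j\|w\|_\Gamma,\tag{23}
$$

$$
\|S_2z\|_{L^\infty(\Omega)}\le C(E+\|\zeta\|),\tag{24}
$$

$$
(\chi_j,s)=m_j\delta_j+(\chi_j,h)+\sigma(\chi_j,S_2z)+\rho(\chi_j,\zeta).\tag{25}
$$

*Up to a constant independent of $(w,\zeta)$, the objective of $(\mathrm P_\varepsilon)$ equals*

$$
\mathcal J(w,\zeta):=\tfrac12\|y-\bar y\|^2+\tfrac\nu2\|w\|_\Gamma^2+\tfrac12\|\zeta\|^2+\int_Kh\,d\mu+(\chi,s)+\mathcal R,\tag{26}
$$

*where $|\mathcal R|\le C(E\|w\|_\Gamma+\sigma\|\zeta\|)$.*

*Proof.* We symmetrize about $x_j$ and use the second condition in (7):

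$$
\Big|\int(x-x_j)\chi_j\,dx\Big|\le\frac1{2\rho^2}\int_{|x|\le r_j}|x|\,|g(x_j+x)-g(x_j-x)|\,dx\le C\rho^{-2}r_j^{2+2\alpha_j}\le C\delta_j.
$$

Taylor expansion of $h$ at $x_j$ and $r_j^2\le C\delta_j$ yield (23).

Since $\chi\le\rho^{-2}$ and $\|\chi\|_{L^1}\le C$, we have $\rho\|S_2\chi\|_{L^\infty}\le C\rho\|\chi\|_{L^p}\le C\rho^{2/p-1}$ for $p>1$. For $p$ close to one, this is at most $CE$, because $\kappa<1$. This proves (24).

Where $\chi_j>0$, we have $g+\rho^2\chi=\delta_j$, which gives (25).

By (3), the objective equals

$$
J(\bar y,\bar u)+\tfrac12\|y-\bar y\|^2+\tfrac\nu2\|w\|^2_\Gamma+\int h\,d\mu+\sigma(S_2(\bar y-y_d),z)+\tfrac12\|\rho\chi+\zeta\|^2.
$$

We expand the last square and eliminate $\rho(\chi,\zeta)$ by (25). This gives (26) with

$$
\mathcal R=\sum_j\big(m_jh(x_j)-(\chi_j,h)\big)+\sigma\big(S_2(\bar y-y_d-\chi),\zeta\big).
$$

The bound for $\mathcal R$ follows from (23), $\delta_j\le CE$ and $\|S_2\chi\|\le C\|\chi\|_{L^1}$. ∎

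Now we construct a feasible point that lowers the state at the $x_j$ and hardly changes it on $K$.

**Lemma 7.** *There is a feasible pair $(w,\zeta)$ for $(\mathrm P_\varepsilon)$ with $\mathcal J(w,\zeta)\le CE(E+\sigma)$.*

*Proof.* With the controls of Lemma 4, set $\tilde w:=-\sum_j\delta_jw_j$ and $\tilde h:=S_1\tilde w$. By (14) and (22),

$$
\tilde h(x_j)=-\delta_j,\qquad\|\tilde w\|_{L^\infty(\Gamma)}\le CE,\qquad|\tilde h|\le C\frac ELe^{-k\omega}=CE^2e^{k(1-\omega)}.
$$

In particular, $|\tilde h|+|\nabla\tilde h|\le CE$ on $\Omega'$. For a number $t>0$ to be chosen, put

$$
w:=\tilde w+tu_0,\qquad\zeta:=-\rho^{-1}\sum_j(\tilde h+\delta_j)\mathbf 1_{D_j}.
$$

By (21), $r_j^4\le C\rho^2$. Hence $\|\zeta\|\le C\rho^{-1}E\sum_jr_j^2\le CE$.

We write $s=s_0+ty_0+\sigma S_2z$ with $s_0:=g+\tilde h+\rho z$, and distinguish four cases. In the last three, $z=0$.

*Case 1: $x\in D_j$.* Here $s_0=(g-\delta_j)_+$. This is nonnegative and vanishes where $\chi_j>0$.

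*Case 2: $x\in B_j\setminus D_j$.* Here $g-\delta_j\ge\frac{c_0}2|x-x_j|^{\alpha_j}$. Consequently,

$$
s_0\ge\tfrac{c_0}2|x-x_j|^2-CE|x-x_j|\ge-CE^2.
$$

*Case 3: $x\notin K\cup\bigcup_jB_j$ and $d(x)\ge\Lambda/L$.* Assumption 2(ii) gives $g\ge c\rho^{C/\Lambda}$. We fix $\Lambda$ with $C/\Lambda<\kappa$. Then $s_0\ge0$.

*Case 4: $x\in K$ or $d(x)<\Lambda/L$.* Since $\omega$ is Lipschitz continuous, $k(1-\omega)\le C$. Thus $|\tilde h|\le CE^2$ and $s_0\ge-CE^2$.

By (24), $|\sigma S_2z|\le C\sigma E$. So $t:=C_2E(E+\sigma)$ with a large constant $C_2$ ensures $s\ge0$. The control bounds hold by Assumption 1(i), since $\|w\|_{L^\infty(\Gamma)}\le CE$.

Case 1 gives $(\chi,s)\le Ct$, and Case 4 gives $\int_Kh\,d\mu\le Ct$. Finally, $\|y-\bar y\|+\|w\|_\Gamma+\|\zeta\|\le CE$. The assertion follows from (26). ∎

In the sequel, $w,\zeta,z,h,s$ belong to the optimal solution of $(\mathrm P_\varepsilon)$. Thus $w=\bar u_\varepsilon-\bar u$.

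**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\|\bar u-\bar u_\varepsilon\|_\Gamma^2+\|\bar y-\bar y_\varepsilon\|^2+\|\zeta\|^2+\|h\|_{L^1(\partial K)}+(\chi,s)\le C(E+\sigma)^2.\tag{27}
$$

*Proof.* On $K$ we have $g=\chi=0$. By feasibility and (24), Lemma 5 applies with $\theta_0=C\sigma(E+\|\zeta\|)$ and $f=\rho|\zeta|$. Since $\rho L^2\le E$, estimate (18) gives

$$
\int_Kh\,d\mu\ge c\|h\|_{L^1(\partial K)}-C(E+\sigma)(E+\|w\|_\Gamma+\|\zeta\|).
$$

Optimality and Lemma 7 yield $\mathcal J(w,\zeta)\le CE(E+\sigma)$. We insert both inequalities into (26) and note that $(\chi,s)\ge0$. It follows that the left-hand side of (27) is at most $C(E+\sigma)(E+\|w\|_\Gamma+\|\zeta\|)$. Young's inequality completes the proof. ∎

The term $\|h\|_{L^1(\partial K)}$ enters (27) without a square. This is what leads to the matching lower bound.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\sigma=O(E)$. Then*

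$$
\|\bar u-\bar u_\varepsilon\|_{L^2(\Gamma)}\asymp E,\qquad\|S_1(\bar u_\varepsilon-\bar u)\|_{L^1(\partial K_i)}\asymp E^2,\quad i=1,\dots,M.\tag{28}
$$

*Proof.* The upper bounds are contained in (27). Let $j$ be dominant. By (25),

$$
m_j\big(h(x_j)+\delta_j\big)=(\chi_j,s)+\big(m_jh(x_j)-(\chi_j,h)\big)-\sigma(\chi_j,S_2z)-\rho(\chi_j,\zeta).
$$

In view of (21), (23), (24) and (27), the modulus of the right-hand side is at most $C(E^2+\sqrt{\delta_j}\,E)$. By (22), $E^2/\delta_j\asymp(EL)^{1-\omega_j}\to0$. Hence

$$
-h(x_j)=(1+o(1))\,\delta_j\asymp\frac EL\,e^{-k\omega_j}.\tag{29}
$$

We now apply Lemma 3. Since $ke^k\asymp1/E$, estimate (27) gives $A_{\max}\le CE$. Comparing (11) with (29), we obtain $E\le CA_{\min}^\vartheta E^{1-\vartheta}$. Thus $A_{\min}\ge cE$, which contains all lower bounds in (28). ∎

If $\phi\le C\xi$, then $\sigma\le C\rho=o(E)$. This covers the Moreau–Yosida regularization and all parameter choices tested by Krumbiegel and Rösch (2008). For $N=1$ and $\alpha_1=2$ we obtain (2).

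### 3.3. The selected multiplier and local orders

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\sigma=o(E)$. Set $\ell:=\sigma/E+L\sqrt{\rho/E}$, which tends to zero. Then*

$$
\bar y_\varepsilon-y_c\ge E^2(c\,d-C\ell)\quad\text{on }K.\tag{30}
$$

*For a suitable constant $C_3$, the mixed constraint is inactive and $\mu_\varepsilon=0$ a.e. on $\{x\in K:d(x)\ge C_3\ell\}$. Moreover, as $\varepsilon\to0$,*

$$
\mu_\varepsilon\overset{*}{\rightharpoonup}\hat\mu\ \text{ as measures on }\overline{\Omega'},\qquad p_\varepsilon\to\hat p\ \text{ in }L^2(\Omega).
$$

*Proof.* We use (17) with $\theta_0=C\sigma E$, $f=\rho|\zeta|$ and $t=L^{-1}\sqrt{\rho/E}$. Together with (27), this gives $\theta\le CE^2\ell$. On $K$ we have $\bar y_\varepsilon-y_c=h+\sigma S_2z$. Hence (30) follows from (16), (24) and the lower bounds in (28).

Since $\mu_\varepsilon\ge0$, we have $p_\varepsilon\le S_2(\bar y_\varepsilon-y_d)\le C$. By (4), this implies $\xi\bar v_\varepsilon\ge-C\rho\sigma\ge-CE^2\ell$. So $s>0$ a.e. on $\{x\in K:d\ge C_3\ell\}$ for large $C_3$, and $\mu_\varepsilon=0$ there by (6).

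Furthermore, $\bar y_\varepsilon\to\bar y$ uniformly on $\overline{\Omega'}$. The same argument therefore shows that $\mu_\varepsilon$ eventually vanishes on every compact subset of $\overline{\Omega'}$ on which $g>0$.

Next, we test (5) with $u=\bar u+\tau'u_0$, where $\tau':=\tau/\|u_0\|_{L^\infty(\Gamma)}$. On $\Omega'$ we have $S_1(u-\bar u_\varepsilon)=\tau'y_0-h\ge\tau'/2$. Hence $\|\mu_\varepsilon\|_{L^1}\le C$.

Every weak-$*$ accumulation point of $\mu_\varepsilon$ is nonnegative and is supported in $\partial K\cup\{x_1,\dots,x_N\}$. We pass to the limit in (5) and use Assumption 1(i). It follows that the accumulation point satisfies (3) for all bounded $w$, and by density for all $w$. By Lemma 1, it equals $\hat\mu$. The convergence of $p_\varepsilon$ follows from (4) and the compactness of $S_2$. ∎

**Corollary 1.** *Under the assumptions of Theorem 3, every closed disc $D\subset\Omega$ of positive radius satisfies*

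$$
\lim_{\varepsilon\to0}\frac{\ln\|\bar y-\bar y_\varepsilon\|_{L^\infty(D)}}{\ln\rho}=\kappa\Big(1+\min_D\omega\Big).\tag{31}
$$

*Proof.* By (24), $\bar y_\varepsilon-\bar y$ differs from $h$ by $o(E^2)$ uniformly. By (10), $|h|\le CL^2E^{1+\omega}$ on $D$. This gives the required upper bound for the error. If $D\subset K$, the lower bound follows from (30).

Otherwise $\min_D\omega<1$. Choose a closed disc $D'\subset\operatorname{int}D$ that avoids $K$ and all $x_j$, with $\max_{D'}\omega$ as close to $\min_D\omega$ as we wish. Let $\Omega''\subset\subset\Omega\setminus K$ be a smooth domain containing $D'$ and all $x_j$.

For a dominant $j$, one of the functions in (12) satisfies $|W_\pm(x_j)|\ge|h(x_j)|/2$. Let $F$ be its holomorphic factor. By (10) and (29), for a suitable $C$, the subharmonic function

$$
Z:=\ln|F|+k\omega-\ln(CLE)
$$

is nonpositive on $\overline{\Omega''}$ and satisfies $Z(x_j)\ge-2\ln L-C$.

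The maximum principle in $\Omega''\setminus D'$ gives $Z(x_j)\le\vartheta'\max_{D'}Z$, where $\vartheta'>0$ is the harmonic measure of $\partial D'$ at $x_j$. Hence $\max_{D'}Z\ge-C\ln L$. With the interior gradient estimate, we obtain

$$
C\|h\|_{L^\infty(D)}\ge\max_{D'}|W_\pm|\ge cL^{-C}E^{1+\max_{D'}\omega}.
$$

Since $\max_{D'}\omega<1$ and $\ln E/\ln\rho\to\kappa$, the assertion follows. ∎

**Remark 1.** Both parts of the active set are needed for the loss of order. To see this, let $\phi\equiv0$ and keep the remaining assumptions.

(a) Suppose $N=0$. Then $\chi=0$, $\mathcal R=0$ and $\mathcal J(0,0)=0$, so (18) and (26) give $\|w\|_\Gamma\le C\rho L^2$. If there is a multiplier $\mu'\in L^2(\Omega')$, then (3)–(6) yield the familiar inequality

$$
\nu\|w\|_\Gamma^2+\rho^2\|\mu_\varepsilon\|^2\le\rho^2(\mu',\mu_\varepsilon).
$$

Thus $\|w\|_\Gamma\le C\rho$ and $\|\mu_\varepsilon\|\le\|\mu'\|$. As usual for penalty methods, $\mu_\varepsilon$ then converges in $L^2$ to the multiplier of minimal norm. In contrast, the limit in Theorem 3 is singular with respect to the Lebesgue measure.

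(b) Suppose $K=\emptyset$ and all $\alpha_j=2$. The proof of Lemma 4 with $\Psi=0$ provides fixed states $h_j$ with the same values at the touching points. With these states, Lemma 7 and Theorem 1 hold with $\rho$ in place of $E$. Hence $\|w\|_\Gamma\le C\rho$.

## 4. Example

Let $\Omega$ be the unit disc and $0<R_0<R_1<R_2<1$. We take

$$
\Omega'=\{|x|<R_2\},\qquad K=\{|x|\le R_0\},\qquad x_1=(R_1,0),\qquad u_b=-u_a=1.
$$

The state bound is

$$
y_c(x)=\begin{cases}0,&|x|\le R_0,\\-|x-x_1|^2\exp\big(-1/(|x|-R_0)\big),&|x|>R_0.\end{cases}
$$

Let $f_0,f_1\in C_c^\infty(\Omega)$ be nonnegative and not identically zero. Assume that $f_0$ is supported in $\operatorname{int}K$, and that $f_1$ is radial about $x_1$ and supported in a small disc around $x_1$. Set $y_d:=-f_0-f_1$. All data are of class $C^\infty$.

The mean value property of $-\Delta+1$ gives $(f_1,h)=m_1h(x_1)$ for every state $h$. Here $m_1=\int f_1(x)I_0(|x-x_1|)\,dx>0$, with the modified Bessel function $I_0$. Thus $\bar u=0$ and $\bar y=0$ satisfy (3), where $\mu$ consists of the density $f_0$ and the mass $m_1$ at $x_1$. By convexity, this pair is optimal.

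Assumptions 1 and 2 hold with $\alpha_1=2$, and $\omega(x)=\ln|x|/\ln R_0$ outside $K$. For $\phi\le C\xi$, Theorem 2 gives

$$
\|\bar u-\bar u_\varepsilon\|_{L^2(\Gamma)}\asymp\rho^{\kappa}|\ln\rho|^{2\kappa-1},\qquad\kappa=\frac{\ln R_0}{\ln R_0+\ln R_1}.
$$

Every order in $(\frac12,1)$ is obtained by a suitable choice of the radii.

For instance, $R_0=\frac14$ and $R_1=\frac12$ give the error $\rho^{2/3}|\ln\rho|^{1/3}$. By Corollary 1, the local order of the state rises from $\frac23$ near $\Gamma$, through $1$ on the circle $|x|=\frac12$, to $\frac43$ on $K$. Although the multiplier $\mu$ has the smooth density $f_0$ on $K$, Theorem 3 shows that $\mu_\varepsilon$ vanishes on the whole support of $f_0$ for small $\varepsilon$. If $f_0$ is radial, the limit $\hat\mu$ consists of a uniform line measure on $\partial K$ and the mass $m_1$ at $x_1$.

We close with the limits of the analysis. Lemmas 3 and 4 rely on complex variables, so three-dimensional domains are not covered. Active control bounds are excluded, since they may make the oscillating control of Lemma 7 infeasible. If $\sigma/E$ is unbounded, we have proved only the upper bound of Theorem 1.
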